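\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cla}{Property}
\newtheorem{rem}{Remark}
\newcommand{\Ex}{\mathbb{E}}

\title{\LARGE \bf Distributed team formation without augmenting paths:\\
a short proof of approximate stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the distributed algorithm of Coviello and Franceschetti, in which leaders build teams of prescribed sizes by sending random requests to adjacent followers in a bipartite network. Their main theorem says that, if all teams can be completed and $\varepsilon>0$ is fixed, then with high probability the number of vacancies falls below an $\varepsilon$ fraction of the number of followers in polynomial time.

We give a short, self-contained proof of this theorem, with the same bounds on time and probability. One induction over sets of leaders replaces both the construction of short augmenting paths and the analysis of their evolution. Separately, we give a short proof of the companion result that, on a particular sequence of networks, filling the last vacancy takes exponential time with high probability from most initial states with one vacancy.
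\end{abstract}

\section{Introduction}
In a multi-agent system, a global task often has to be completed by agents that see only their neighbors and that all act at once. Even when the local rules are very simple, a performance guarantee can be laborious to prove, since the progress of one agent may be undone by another.

We consider the team formation scenario of Coviello and Franceschetti~\cite{cf}. Each \emph{leader} needs a given number of \emph{followers}, to be found among its neighbors in a bipartite network. A leader with a vacancy sends random requests, and may take a follower away from another team. The total number of vacancies is the \emph{deficit}. The main theorem of~\cite{cf} states that, in a network with $m$ followers in which all teams can be completed, and for fixed $\varepsilon$, the deficit falls below $\varepsilon m$ in polynomial time with high probability.

The core of that theorem is a lower bound on the probability that the deficit decreases within $\lfloor 1/\varepsilon\rfloor$ rounds. In~\cite{cf} it is obtained in three steps. Many follower-disjoint augmenting paths are found in the symmetric difference of two matchings, averaging shows that one of them is short, and a shortest path is then followed from round to round while all leaders keep acting.

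We show that all three steps can be dropped if the bound is stated for every set of leaders, and not just for the whole population. Suppose that a set $R$ of leaders carries the entire deficit, and let $S$ consist of the members of $R$ whose neighbors all belong to teams of $R$. The total demand of $S$ is smaller than that of $R$ by at least the deficit. As soon as a vacancy appears outside $S$, a single accepted request lowers the deficit of $R$. These two observations form an induction (Lemma~\ref{lem:main}). Competing requests need no separate treatment, because it does not matter which member of $R$ wins a follower. The only fact used about the network is that a set of leaders whose teams can be completed has enough neighbors to fill them.

After a review of earlier work, Sections~\ref{sec:problem} and~\ref{sec:algorithm} recall the model and the algorithm. Section~\ref{sec:approx} contains the entire proof of the main theorem, and its extension to networks in which not all teams can be completed. Section~\ref{sec:exp} and the Appendix are independent of it, and concern the time needed to fill the last vacancy.

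\subsection{Related work}
The model, the algorithm and Theorem~\ref{thm:approx} are from~\cite{cf}, which contains the only earlier proof that we know of. We keep its last step, a division of time into phases followed by a Chernoff estimate. The networks of Section~\ref{sec:exp}, the encoding of their matchings by sets and the notion of height are also from~\cite{cf}. Related one-to-one dynamics were studied by Coviello et al.~\cite{human}.

The path lemma of~\cite{cf} extends a theorem of Hopcroft and Karp~\cite{hk}, and can also be deduced from it by the standard device of splitting each leader into copies of unit demand. This shortens the first of the three steps above, but it still rests on a path decomposition and leaves the other two steps in place. Short augmenting paths likewise underlie the analysis of a random walk algorithm by Henzinger et al.~\cite{henzinger}. Assadi, Liu and Tarjan~\cite{alt} analyze an auction algorithm through a potential function, but that algorithm relies on prices, which the present agents do not have.

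Our counting step uses the trivial direction of Hall's theorem~\cite{hall}, and is a form of the classical argument that bounds distances by the growth of breadth-first layers. That argument appears in the work of Even and Tarjan on flows~\cite{et}, and in the analysis of cuckoo hashing~\cite{fpss,fps}, where it is used to show that a short path exists. What we add is an induction carried out directly on hitting times of the concurrent process, so that no path has to be found or preserved.

\section{Problem formulation}
\label{sec:problem}
Let $G=(L\cup F,E)$ be a bipartite network with leaders $L$, followers $F$ and at least one edge, and let $m=|F|$. Leader $\ell$ has neighborhood $N_\ell\subseteq F$ and an integer demand $c_\ell\ge1$. Let $\Delta=\max_{\ell\in L}|N_\ell|$.

\begin{defn}[Matching]
A matching is a set $M\subseteq E$ with at most one edge at each follower and at most $c_\ell$ edges at each leader $\ell$. The team $T_\ell(M)$ is the set of followers joined to $\ell$ in $M$. Leader $\ell$ is \emph{poor} if $|T_\ell(M)|<c_\ell$.
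\end{defn}

\begin{defn}[Deficit]
The demand, the followers and the deficit of a set $R\subseteq L$ are
$$
c_R=\sum_{\ell\in R}c_\ell,\qquad
T_R(M)=\bigcup_{\ell\in R}T_\ell(M),\qquad
d_R(M)=c_R-|T_R(M)|.
$$
The deficit of $M$ is $d(M)=d_L(M)$.
\end{defn}

Since teams are disjoint, $d_R(M)$ counts the vacancies in the teams of $R$.

\begin{defn}[Stability]
A matching $M$ is \emph{stable} if $d(M)=0$. If $G$ has a stable matching, we call $M$ a \emph{$(1-\varepsilon)$-approximate stable matching} when $d(M)<\varepsilon m$.
\end{defn}

\section{The algorithm}
\label{sec:algorithm}
The algorithm of~\cite{cf} has two parameters $p,q\in(0,1]$. Every round consists of the following two stages, with independent random choices.
\begin{enumerate}
\item \emph{Leaders.} The \emph{candidates} of a poor leader are its unmatched neighbors if it has any, and otherwise all its neighbors outside its own team. With probability $p$, each poor leader that has a candidate sends a request to one of them, chosen uniformly.
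\item \emph{Followers.} Each request becomes \emph{active} with probability $q$. A follower with active requests picks one uniformly and joins the sender's team, leaving its previous team if it had one. The other followers stay where they are.
\end{enumerate}

We write $M(t)$ for the matching after $t$ rounds. The initial matching $M(0)$ is arbitrary, and $M(t)$ is a Markov chain.

\section{Convergence to approximate stable matchings}
\label{sec:approx}
A follower leaves a team only in answer to a request, which gives the following property.

\begin{cla}\label{cla:mono}
A follower that moves during a round joins a leader that was poor at the start of that round. In particular, matched followers stay matched, and $d(M(t))$ never increases.
\end{cla}

\begin{thm}[{\cite[Theorem 1]{cf}}]\label{thm:approx}
Suppose that $G$ has a stable matching, that $0<\varepsilon<1$, and that $c\ge1+\frac{1}{m(1-\varepsilon)}$. From any initial matching, with probability at least $1-e^{-cm\varepsilon^2/2}$, the algorithm arrives at a $(1-\varepsilon)$-approximate stable matching in at most
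$c\lfloor1/\varepsilon\rfloor(\Delta/pq)^{\lfloor1/\varepsilon\rfloor}m$ rounds.
\end{thm}

The proof rests on one lemma. Let $\alpha=pq/\Delta$.

\begin{lem}\label{lem:main}
Suppose that $G$ has a stable matching, and fix $M(0)$ with deficit $D\ge1$. For $R\subseteq L$, let
$$\tau_R=\min\{t\ge0: d_R(M(t))<D\},$$
with $\min\emptyset=\infty$. If $j\ge0$ is an integer and $c_R<(j+1)D$, then $\Pr(\tau_R\le j)\ge\alpha^j$.
\end{lem}

\begin{IEEEproof}
We use induction on $j$. There is nothing to prove if $\tau_R=0$. This covers $j=0$, where $d_R(M(0))\le c_R<D$. Assume then that $j\ge1$ and $\tau_R>0$, and let $A=T_R(M(0))$.

At any time $t<\tau_R$ we have $D\le d_R(M(t))\le d(M(t))\le D$. Hence $|T_R(M(t))|=c_R-D$ and all poor leaders are in $R$. By Property~\ref{cla:mono}, $T_R$ loses no follower in the next round. It follows that
\begin{equation}\label{eq:frozen}
A=T_R(M(t))\subseteq T_R(M(t+1))\qquad\text{for all }t<\tau_R.
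\end{equation}

Let $S=\{\ell\in R:N_\ell\subseteq A\}$. A stable matching fills the teams of $S$ with followers from $A$, so
\begin{equation}\label{eq:hall}
c_S\le|A|=c_R-D<jD.
\end{equation}
By induction, $\Pr(\tau_S\le j-1)\ge\alpha^{j-1}$. It therefore suffices to show that, given any history up to time $t$ with $\tau_S=t$, we have $\tau_R\le t+1$ with probability at least $\alpha$.

We may assume that $t<\tau_R$. Then $d_S(M(t))<D=d_R(M(t))$, so some $\ell\in R\setminus S$ is poor. This leader has a neighbor outside $A$. It also has a candidate outside $A$, since by~\eqref{eq:frozen} the set $A$ contains its team and contains no unmatched follower. With probability at least $pq/\Delta$, that candidate receives an active request from $\ell$. It then joins some poor leader, necessarily one in $R$. By~\eqref{eq:frozen}, $T_R$ grows, and $\tau_R=t+1$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:approx}}
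Let $k=\lfloor1/\varepsilon\rfloor$, and consider $P=\lfloor cm/\alpha^k\rfloor$ consecutive phases of $k$ rounds. Together they fit in the stated time. Call a phase \emph{good} if the deficit decreases during it or is already below $\varepsilon m$ at its start.

Since $G$ has a stable matching, $c_L\le m$. If a phase starts with deficit $D\ge\varepsilon m$, then $c_L\le m<(k+1)D$, and Lemma~\ref{lem:main} applies with $R=L$ and $j=k$. Thus every phase is good with probability at least $\alpha^k$, conditionally on the past. The number $X$ of good phases therefore satisfies
$$
\Ex\,e^{-\varepsilon X}\le\big(1-\alpha^k(1-e^{-\varepsilon})\big)^P
\le e^{-(cm-1)(\varepsilon-\varepsilon^2/2)},
$$
where we used $P\alpha^k\ge cm-1$ and $1-e^{-\varepsilon}\ge\varepsilon-\varepsilon^2/2$.

The initial deficit is at most $m$. If the final deficit is at least $\varepsilon m$, then every good phase has lowered the deficit, and so $X\le(1-\varepsilon)m\le(1-\varepsilon)cm-1$ by the assumption on $c$. By Markov's inequality, this has probability at most
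$$
e^{\varepsilon((1-\varepsilon)cm-1)}\,\Ex\,e^{-\varepsilon X}
\le e^{-(cm+1)\varepsilon^2/2}\le e^{-cm\varepsilon^2/2}.
$$
This proves the theorem.\hfill$\blacksquare$

The same proof gives the two extensions mentioned in~\cite{cf}.

\begin{rem}[Best matchings]
For an arbitrary network, let $M^*$ be a matching of minimum deficit $d^*$. The bounds of Theorem~\ref{thm:approx} then hold for reaching $d(M)-d^*<\varepsilon m$. Indeed, put $g=D-d^*$, and in Lemma~\ref{lem:main} assume only that $c_R<D+jg$. Since $T_S(M^*)\subseteq A$, line~\eqref{eq:hall} becomes
$$c_S\le|A|+d^*=c_R-g<D+(j-1)g,$$
and the rest of the induction is unchanged. We always have $g\le c_L-d^*\le m$, and $g\ge\varepsilon m$ implies $c_L<d^*+(k+1)g=D+kg$. So the phase argument applies to $d(M(t))-d^*$.
\end{rem}

\begin{rem}[Different followers]
We used only that a request becomes active with probability at least $q$. This probability may therefore depend on the follower and on whether it is matched. The choice among active requests may also be arbitrary.
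\end{rem}

\section{Exponential convergence}
\label{sec:exp}
Exact stability can take much longer. Let $G_n$ be the network of~\cite{cf} with leaders $\ell_1,\dots,\ell_n$ of unit demand and followers $f_1,\dots,f_n$, in which $\ell_i$ is adjacent to $f_1,\dots,f_i$. Its only stable matching pairs each $\ell_i$ with $f_i$. The following is an explicit form of~\cite[Theorem 2]{cf}.

\begin{thm}\label{thm:exp}
Fix $0<\gamma<1$. Among the matchings of $G_n$ with deficit one, all but an $O(n2^{-(1-\gamma)n})$ fraction have the following property. Started there, the algorithm needs more than $(3/2)^{\lfloor\gamma n/2\rfloor}$ rounds to reach the stable matching, with probability at least $1-4e/(\gamma n)$.
\end{thm}

The argument in~\cite{cf} estimates the tail of a hitting time on a tree by induction, and yields $2^{\Omega(n/\log^2n)}$ rounds. In the Appendix we use instead the generating function of this hitting time. It obeys a first-order recurrence, from which the bound $2^{\Omega(n)}$ follows.

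\section{Discussion}
The proof of Theorem~\ref{thm:approx} treats a set of leaders that carries the whole deficit as a single agent. Exchanges of followers inside the set are then invisible, and any recruitment from outside is progress. This is why neither paths nor conflicts between requests have to be examined.

Like the original proof, ours credits each phase with at most one unit of progress, although many teams may grow at the same time. We have not attempted to improve the dependence on $m$ by exploiting this parallelism.

\section*{Appendix: Proof of Theorem~\ref{thm:exp}}

\emph{Matchings as sets.}
For a matching $M$ of $G_n$, let $I=\{i:(\ell_i,f_i)\notin M\}$. Suppose that $d(M)=1$, and write $I=\{i_0<\dots<i_K\}$. A leader $\ell_i$ with $i\in I$ can only be matched to some $f_j$ with $j<i$ and $j\in I$. So $\ell_{i_0}$ is the poor leader. By induction on $r$, leader $\ell_{i_r}$ is matched to $f_{i_{r-1}}$ for $1\le r\le K$, and $f_{i_K}$ is the only unmatched follower. Conversely, this description gives a matching of deficit one for every nonempty $I$. There are thus $2^n-1$ such matchings.

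The \emph{height} of $M$ is $h=i_{K-1}$, or $h=0$ if $K=0$. If $h<\gamma n$, then $I$ consists of its maximum and a set of indices below $\gamma n$. This allows at most $n2^{\gamma n}$ sets, an $O(n2^{-(1-\gamma)n})$ fraction of the total. From now on, let $h\ge\gamma n$.

\emph{The dynamics.}
While $|I|\ge2$, the poor leader $\ell_i$, where $i=\min I$, has no unmatched neighbor. A round either changes nothing or is a \emph{move}, in which $\ell_i$ recruits $f_j$ with $j$ uniform in $\{1,\dots,i\}$. The move adds $j$ to $I$ if $j<i$, and removes $i$ if $j=i$.

Let $Z_i$ be the number of moves until $i$ is removed, starting from a set with minimum $i$ and at least two elements. Its distribution depends only on $i$. To reach the stable matching $I=\emptyset$, the index $h$ must become the minimum and then be removed. It is therefore enough to prove that
\begin{equation}\label{eq:goal}
\Pr\big(Z_h\le(3/2)^{s}\big)\le4e/h,\qquad\text{where } s=\lfloor h/2\rfloor .
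\end{equation}

\emph{The recurrence.}
Let $\delta=(2/3)^s$ and $\phi_i=\Ex\,(1+\delta)^{-Z_i}\in(0,1)$. The first move either removes $i$ or adds some $j<i$. In the second case, the process returns to its starting set when $j$ is removed. By the strong Markov property,
$$
\phi_i=\frac{1}{(1+\delta)i}\Big(1+\sum_{j<i}\phi_j\phi_i\Big),
\qquad\text{that is,}\qquad
\frac1{\phi_i}=(1+\delta)i-\sum_{j<i}\phi_j .
$$
Put $y_i=1/\phi_i-1>0$. Then $y_1=\delta$, and subtracting consecutive equations gives
$$
y_{i+1}=y_i+\delta+\frac{y_i}{1+y_i}\ge y_i+\tfrac12\min\{y_i,1\}.
$$
So $y_i$ grows by a factor of at least $3/2$ per step until it reaches $1$, and by at least $1/2$ per step afterwards. Hence $y_{s+1}\ge1$ and $y_h\ge1+(h-s-1)/2\ge h/4$. Markov's inequality now yields
$$
\Pr(Z_h\le1/\delta)\le(1+\delta)^{1/\delta}\phi_h\le4e/h,
$$
which is~\eqref{eq:goal}.\hfill$\blacksquare$

\end{document}
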